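# A Sharp Stability Analysis of Nilpotent and Algebraic Operators via Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a Hilbert space operator can be from the solutions of a polynomial equation that it nearly satisfies. For every bounded operator $W$ and every $N$, we construct $Z$ with $Z^N=0$ and
$$\|W-Z\|\le 216\,N^2\,\|W^N\|^{1/N}.$$
Nothing is assumed about the dimension or the norm of $W$. The exponent $1/N$ is optimal, whereas the classical estimate has exponent $2^{1-N}$ and requires a norm bound. We extend the result to every monic polynomial of degree $N$, with constant $(11N)^6$ regardless of the roots, and determine the optimal exponent for each fixed polynomial. The proofs treat a polynomial in $W$ as a deep linear network with shared weights, and use notions resembling the balancedness and deficiency margin of Arora et al. (2019). For compact operators in infinite dimension, the constant in the displayed bound improves to $1$.

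## 1 Introduction

A complex number at which a monic polynomial is small lies near a root. Quantitatively, if $p$ has degree $N$, then $w$ is within $|p(w)|^{1/N}$ of a zero of $p$. The spectral theorem extends this to normal operators. For a general operator $W$ it is far less clear, since $p(W)$ may be small through cancellation among very large factors.

Campbell and Gellar (1977) proved a qualitative version: if $\|W\|\le1$ and $\|p(W)\|$ is small, then $W$ is near an operator annihilated by $p$. The basic quantitative question concerns $p(z)=z^N$. It asks for the order, as $\delta\to0$, of
$$\omega_N(\delta):=\sup\big\{\operatorname{dist}(W,\{Z:Z^N=0\})\ :\ \|W\|\le1,\ \|W^N\|\le\delta\big\},$$
where the supremum also runs over all Hilbert spaces. Scalars give $\omega_N(\delta)\ge\delta^{1/N}$ for $\delta\le1$. The upper bound in Herrero's monograph (1989, Chapter 2) comes from an induction that loses a square root at each step, and has order $\delta^{2^{1-N}}$. To our knowledge, the correct exponent has remained open for every $N\ge3$.

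Our approach has a parallel in the theory of deep learning. Arora et al. (2019) analyze gradient descent over a product $W_N\cdots W_1$ using two concepts. *Balancedness* ensures that each factor is about as small as the $N$-th root of the product. A *deficiency margin* keeps a matrix away from rank deficiency, so that errors can be corrected at a controlled cost. Both have analogues in our argument. We change coordinates to balance the factors of $p(W)$, solve the problem crudely in those coordinates, and use a margin to carry the solution back. The change of coordinates may be arbitrarily ill-conditioned, and the main point is that its condition number never enters the estimate.

We obtain the following.

*(i)* The scalar exponent is the correct one: $\omega_N(\delta)\le216N^2\delta^{1/N}$, and the restriction $\|W\|\le1$ is unnecessary.

*(ii)* The scalar root bound holds for all operators and all monic polynomials, up to a factor polynomial in the degree.

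*(iii)* The factor can be taken to be $1$ for quadratic polynomials, for products of unrelated factors, and for nilpotent approximation of compact operators in infinite dimension.

We do not determine whether a factor independent of $N$ suffices in general.

Section 2 sets up the problem. Section 3 proves *(i)* and *(ii)*, and Section 4 proves *(iii)*. Section 5 compares the results with earlier work, and Section 6 concludes. The longer proofs appear in Appendix A.

## 2 Polynomial Equations as Deep Linear Networks

Operators are bounded and act on complex Hilbert spaces of any dimension, finite or infinite. We write $\|\cdot\|$ for the operator norm, $\sigma(\cdot)$ for the spectrum and $r(\cdot)$ for the spectral radius. Projections are orthogonal.

For a monic polynomial $p(z)=\prod_{j=1}^N(z-\lambda_j)$, define
$$d_p(W):=\inf\{\|W-Z\|:p(Z)=0\}.$$
We write $d_N$ when $p(z)=z^N$. The operator $p(W)$ is the end-to-end map of a depth-$N$ linear network with layers $W-\lambda_jI$. Thus $d_p(W)$ measures how much the shared weight must change for this map to vanish. Multiplying $W$ and all roots by $t>0$ multiplies both $d_p(W)$ and $\|p(W)\|^{1/N}$ by $t$. Translating them by a common scalar changes neither.

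Apart from standard functional calculus, we use one outside result. It is the distance formula of Arveson (1975), in the strictly triangular form obtained by iterating the completion theorem of Parrott (1978).

**Fact 1.** *Let $H=H_0\supseteq H_1\supseteq\dots\supseteq H_n=\{0\}$ be closed subspaces, with projections $\Pi_j$. For every operator $A$ on $H$ there is an operator $Z$ with $ZH_{j-1}\subseteq H_j$ for all $j$ (hence $Z^n=0$) and*
$$\|A-Z\|=\max_{1\le j\le n}\|(I-\Pi_j)A\Pi_{j-1}\|.$$

## 3 Stability Analysis

Subsection 3.1 develops the two concepts on which the analysis rests. Subsection 3.2 treats nilpotent approximation, and Subsection 3.3 treats arbitrary polynomials.

### 3.1 Balancedness and Deficiency Margin

Consecutive layers $W_1,W_2$ are balanced, in the sense of Arora et al. (2019), when their *imbalance* $W_1W_1^*-W_2^*W_2$ vanishes. Both then have norm $\|W_2W_1\|^{1/2}$. When the imbalance is nonzero, its sign splits the hidden space into a part where the first layer is small and a part where the second is.

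**Claim 1.** *Suppose $\|W_2W_1\|\le1$. Let $P$ be the spectral projection of $W_1W_1^*-W_2^*W_2$ for $(0,\infty)$. Then $\|(I-P)W_1\|\le1$ and $\|W_2P\|\le1$.*

*Proof.* See Appendix A.1. ∎

Such cuts solve the problem when the layers may be perturbed separately (Section 4). With a shared weight, Fact 1 requires the cuts at different depths to be nested. Tilting them into nested position costs an amount proportional to $\|W\|$, so we first seek coordinates in which the weight is small.

A shared weight is exactly balanced only if it is normal, and a similarity cannot always achieve that. A one-sided substitute is available, in which each layer receives an auxiliary input.

**Definition 1.** For $W$ with $r(W)<1$, let
$$R:=\sum_{j\ge0}W^jW^{*j},\qquad B:=R^{-1/2},\qquad T:=BWB^{-1}.$$
We call $T$ the *balanced form* of $W$.

The series converges in norm and $R\ge I$, so $B$ is an invertible positive contraction. Balancing bounds the layer without enlarging any end-to-end map.

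**Claim 2.** *We have $TT^*+B^2=I$, so $\|T\|\le1$. Moreover, $\|f(T)\|\le\|f(W)\|$ for every polynomial $f$.*

*Proof.* Since $WRW^*=R-I$, we have $TT^*=B(R-I)B=I-B^2$. Since $f(W)$ commutes with $W$,
$$f(T)f(T)^*=B\Big(\sum_{j\ge0}W^jf(W)f(W)^*W^{*j}\Big)B\le\|f(W)\|^2I.\qquad∎$$

A small perturbation of $T$ may correspond to an enormous perturbation of $W$. The second concept lets us replace it by a harmless one. It is the operator-norm version of the definition of Arora et al., with the identity as target.

**Definition 2.** An operator $S$ has *deficiency margin* $c>0$ if $\|S-I\|\le1-c$.

Such an operator is invertible, with $\|S^{-1}\|\le1/c$.

**Claim 3.** *Let $T$ be the balanced form of $W$. Suppose $Z_0^n=0$ and $\|T-Z_0\|\le1/(3n)$. Then some operator $Z$ similar to $Z_0$ satisfies $\|W-Z\|\le2/3$.*

*Proof.* Put $\eta:=1/(3n)$ and
$$Y:=\sum_{j=0}^{n-1}T^{*j}(Z_0-T)Z_0^j,\qquad S:=I+T^*Y.$$
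Because $\|T\|\le1$ and $\|Z_0\|\le1+\eta$,
$$\|Y\|\le(1+\eta)^n-1\le e^{1/3}-1<2/5.$$
Thus $S$ has deficiency margin $3/5$. From $Z_0^n=0$ we get $Y=Z_0-T+T^*YZ_0$. Together with Claim 2, this gives
$$SZ_0=T+Y=T+(TT^*+B^2)Y=TS+B^2Y.$$
Consequently,
$$Z:=B^{-1}SZ_0S^{-1}B=W+BYS^{-1}B.$$
The factor $B^{-1}$ has canceled, and $\|Z-W\|\le\|Y\|\,\|S^{-1}\|\le2/3$. ∎

### 3.2 Main Theorem

**Theorem 1.** *For every operator $W$ and every $N\ge1$, there is an operator $Z$ on the same space with $Z^N=0$ and*
$$\|W-Z\|\le216\,N^2\,\|W^N\|^{1/N}.$$

#### 3.2.1 On the Sharpness of the Bound

Every operator at distance less than $\epsilon$ from $\epsilon I$ is invertible, so $d_N(\epsilon I)=\epsilon$. Hence
$$\delta^{1/N}\le\omega_N(\delta)\le216N^2\delta^{1/N}\qquad(0\le\delta\le1),$$
which determines the order of $\omega_N$ for every $N$. Theorem 1 says more than this estimate, because it stays uniform as $\|W\|\to\infty$ with $\|W^N\|$ fixed. We make no claim that the factor $N^2$ is optimal.

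#### 3.2.2 Proof

The remaining ingredient is a crude approximation in balanced coordinates. We allow small nonzero roots for later use.

**Lemma 1.** *Let $\|T\|\le1$ and $0<\tau\le1/18$. Let $q$ be monic of degree $n\ge1$, with all roots of modulus at most $\tau^2$, and suppose $\|q(T)\|\le\tau^{2n}$. Then there is $Z_0$ with $Z_0^n=0$ and $\|T-Z_0\|\le6\tau$.*

*Proof.* We cut each hidden space by a spectral projection, with weights chosen so that the cuts are nearly nested, and then make the nesting exact. See Appendix A.2. ∎

Lemma 1 loses a square root, since the desired error has order $\tau^2$. This does not affect our exponent, because we apply the lemma at a single value of $\tau$ that depends only on the depth.

**Lemma 2.** *Let $r(W)<1$, and let $T$ be the balanced form of $W$. Let $q(z)=\prod_{j=1}^n(z-\lambda_j)$ and $0<\tau\le1/(18n)$. If $\max_j|\lambda_j|\le\tau^2$ and $\|q(T)\|\le\tau^{2n}$, then there is $Z$ with $q(Z)=0$ and*
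$$\|W-Z\|\le\tfrac23+\max_j|\lambda_j|\le1.$$

*Proof.* By Claim 2 and Lemma 1, $T$ is within $6\tau\le1/(3n)$ of an operator whose $n$-th power vanishes. Claim 3 yields $Z_1$ with $Z_1^n=0$ and $\|W-Z_1\|\le2/3$.

Let $D$ act as $\lambda_j$ on $\ker Z_1^j\ominus\ker Z_1^{j-1}$, and put $Z:=Z_1+D$. Then $Z-\lambda_jI$ maps $\ker Z_1^j$ into $\ker Z_1^{j-1}$, so $q(Z)=0$. Finally, $\|D\|\le\max_j|\lambda_j|$. ∎

*Proof of Theorem 1.* If $W^N=0$, take $Z=W$. Otherwise put $\tau:=1/(18N)$, and rescale so that $\|W^N\|^{1/N}=\tau^2$. Then $r(W)\le\tau^2<1$, and Claim 2 gives $\|T^N\|\le\tau^{2N}$. Lemma 2 with $q(z)=z^N$ produces $Z$ with $Z^N=0$ and
$$\|W-Z\|\le\tfrac23=216N^2\tau^2.\qquad∎$$

### 3.3 General Polynomials

Lemma 2 handles a single cluster of roots. Its hypothesis on $q$ concerns only the balanced form, which lets us divide out the remaining factors of a polynomial in coordinates where the weight is bounded. This gives a result that is uniform in the roots.

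**Theorem 2.** *For every monic polynomial $p$ of degree $N\ge1$ and every operator $W$,*
$$d_p(W)\le(11N)^6\,\|p(W)\|^{1/N}.$$

*Proof.* See Appendix A.3. ∎

If the constant may depend on $p$, the exponent is governed by multiplicities.

**Theorem 3.** *Let $m$ be the largest multiplicity of a root of $p$. There is a constant $C_p$, depending only on $p$, such that*
$$d_p(W)\le C_p\,\|p(W)\|^{1/m}$$
*for every operator $W$. No larger exponent is possible.*

*Proof.* See Appendix A.4. ∎

## 4 Cases with Constant One

We first show that Claim 1 gives an exact answer when the weights are not shared.

**Theorem 4.** *Let $W_1,\dots,W_N$ be composable operators between Hilbert spaces. There are operators $Z_j$, acting between the same spaces as $W_j$, with $Z_N\cdots Z_1=0$ and*
$$\max_j\|W_j-Z_j\|\le\|W_N\cdots W_1\|^{1/N}.$$
*Also, $d_p(W)\le\|p(W)\|^{1/2}$ for every monic quadratic $p$ and every operator $W$. Both constants are optimal.*

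*Proof.* In both statements we may assume that the product is nonzero, and rescale its norm to $1$.

For the first statement we induct on $N$, taking $Z_1=0$ when $N=1$. Apply Claim 1 to the two layers $W_{N-1}\cdots W_1$ and $W_N$. With $Q:=I-P$, it gives
$$\|W_NP\|\le1,\qquad\|QW_{N-1}\cdots W_1\|\le1.$$
Apply the induction hypothesis to $W_1,\dots,W_{N-2},QW_{N-1}$, regarding the last as a map into the range of $Q$. Call the resulting operators $Z_1,\dots,Z_{N-2},Z'$. Set
$$Z_{N-1}:=Z'+PW_{N-1},\qquad Z_N:=W_NQ.$$
Each layer has moved by at most $1$. Since $Z_NZ_{N-1}=W_NZ'$, the product vanishes.

For the second statement, apply Claim 1 to $W-\lambda_1I$ and $W-\lambda_2I$, and put $D:=\lambda_1(I-P)+\lambda_2P$. Both $(I-P)(W-D)$ and $(W-D)P$ have norm at most $1$. Fact 1 gives $Z_0=PZ_0(I-P)$ within distance $1$ of $W-D$, and $p(Z_0+D)=0$.

Optimality follows by taking all layers equal to $I$, and $p(z)=z^2$. ∎

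With shared weights and arbitrary depth, constant $1$ is attainable when there are unused dimensions.

**Theorem 5.** *For $W$ on $H$, the operator $W\oplus0$ on $H\oplus H^{N-1}$ satisfies $d_N(W\oplus0)\le\|W^N\|^{1/N}$. Consequently, $d_N(W)\le\|W^N\|^{1/N}$ for every compact $W$ on an infinite-dimensional space.*

*Proof.* By scaling we may assume $\|W^N\|=1$. Write vectors as $y=(y_0,\dots,y_{N-1})$, and define
$$Ay:=(Wy_0,0,\dots,0),\qquad Vy:=(0,y_0,\dots,y_{N-2}).$$
For $0\le j\le N-1$, let
$$M_j:=\{y:y_{i-1}=Wy_i\text{ for }1\le i\le j\}.$$
These closed subspaces decrease, $M_0$ is the whole space, and $(A+V)M_{j-1}\subseteq M_j$.

Let $P$ project onto $M_{N-1}$, and set $Z:=(A+V)(I-P)$. Since $I-P$ preserves every $M_j$ and annihilates $M_{N-1}$, we have $Z^N=0$.

For $y\in M_{N-1}$ we have $\|Ay\|=\|W^Ny_{N-1}\|\le\|y\|$. The ranges of $A$ and $V$ are orthogonal, so for every $y$,
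$$\|(Z-A)y\|^2=\|V(I-P)y\|^2+\|APy\|^2\le\|y\|^2.$$

If $W$ is compact, it is a norm limit of compressions $EWE$ by finite-rank projections. In infinite dimension each compression has an infinite-dimensional zero summand, so the first statement applies to it. Both sides of the inequality are norm-continuous. ∎

## 5 Related Work

The closest earlier results are those of Campbell and Gellar (1977) and Herrero (1989) described in Section 1. Davidson (1991) surveys Herrero's work and problems. Theorem 1 improves the exponent from $2^{1-N}$ to $1/N$ and removes the norm bound. Theorems 2 and 3 give the theorem of Campbell and Gellar its optimal exponents. We did not have the two original texts at hand, so we describe them without theorem numbers. None of our proofs relies on them.

Apostol and Salinas (1975) relate the decay of $\|W^N\|^{1/N}$ to nilpotent approximation in infinite dimension, allowing approximants of order greater than $N$. Our approximants have order at most $N$. The use of an auxiliary shift in Theorem 5 is in the spirit of their work and of the model of Rota (1960). Distances to nilpotents of unrestricted order form a separate subject; see, for example, Mori (2023).

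Lifting theorems for zero products, nilpotents and algebraic elements (Olsen and Pedersen, 1989; Shulman, 2008; Loring and Shulman, 2014) give qualitative stability in general $C^*$-algebras, without an explicit rate. For bounded sets of matrices of a fixed size, the Łojasiewicz inequality gives some Hölder bound, but with no uniformity in the dimension.

Several of our tools have precedents. The imbalance in Claim 1 is the quantity conserved by gradient flow in Arora et al. (2018) and controlled under gradient descent in Arora et al. (2019). The latter paper also combines a balance relation, which bounds individual layers, with a margin from singularity. Definition 1 is Rota's similarity, known in control theory as the input-normal form (Moore, 1981). The equation solved in Claim 3 is the one used for pole assignment by Bhattacharyya and de Souza (1982). Takahashi (1984) treats spectrum assignment in Hilbert space.

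## 6 Conclusion

Polynomial equations in one operator have the same stability exponents as their scalar counterparts, uniformly in the dimension and the norm of the operator. In particular, $\omega_N(\delta)$ has order $\delta^{1/N}$ for every $N$.

The best constant in Theorem 1 lies between $1$ and $216N^2$, and equals $1$ for $N\le2$. Theorems 4 and 5 show that any growth with $N$ would have to come from weight sharing combined with a lack of unused dimensions. Whether such growth occurs remains open.

# Appendix

## A Deferred Proofs

### A.1 Proof of Claim 1

Write $A:=W_1W_1^*$, $C:=W_2^*W_2$ and $Q:=I-P$. For a unit vector $x$ in the range of $Q$, put $\alpha:=\langle Ax,x\rangle$ and $\gamma:=\langle Cx,x\rangle$. By the choice of $P$, we have $\alpha\le\gamma$ and $PAx=PCx$. Therefore
$$\operatorname{Re}\langle QAx,QCx\rangle\le\operatorname{Re}\langle Ax,Cx\rangle=\operatorname{Re}\langle W_2W_1W_1^*x,W_2x\rangle\le\sqrt{\alpha\gamma}.\tag{1}$$

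Let $a:=\|QAQ\|=\|QW_1\|^2$, and assume $a>0$. Choose unit vectors $x_l$ in the range of $Q$ with $QAx_l-ax_l\to0$. Along a subsequence, $\langle Cx_l,x_l\rangle$ converges to some $b\ge a$. Taking limits in (1) gives $ab\le\sqrt{ab}$. Hence $a^2\le ab\le1$.

The same argument, with $(W_1,W_2,Q)$ replaced by $(W_2^*,W_1^*,P)$, gives $\|W_2P\|\le1$. ∎

### A.2 Proof of Lemma 1

**The cuts.** Let $\lambda_1,\dots,\lambda_n$ be the roots of $q$, and put $q_i(z):=\prod_{l\le i}(z-\lambda_l)$, with $q_0=1$. For $0\le j\le n$, define $\Phi_j:H^{n-j}\to H$ by
$$\Phi_j(x_j,\dots,x_{n-1}):=\sum_{i=j}^{n-1}\tau^{j-2i}q_i(T)x_i.$$
Let
$$G_j:=\Phi_j\Phi_j^*=\sum_{i=j}^{n-1}\tau^{2j-4i}q_i(T)q_i(T)^*.$$
Let $P_j$ be the spectral projection of $G_j$ for $[1,\infty)$, and put $Q_j:=I-P_j$. Since $G_0\ge I$ and $G_n=0$, we have $P_0=I$ and $P_n=0$.

The inequalities $Q_jG_jQ_j\le I$ and $P_j\le G_j$ give, for every operator $A$,
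$$\|Q_j\Phi_j\|\le1,\qquad\|AP_j\|\le\|A\Phi_j\|.\tag{2}$$
For $i<j$ we have $P_j\le G_j\le\tau^{2(j-i)}G_i$, and hence
$$\|Q_iP_j\|\le\tau^{j-i}.\tag{3}$$

**The action of $T$.** Fix $1\le j\le n$. We use the identity
$$(z-\lambda_j)q_i(z)=q_{i+1}(z)+(\lambda_{i+1}-\lambda_j)q_i(z),$$
whose last term vanishes for $i=j-1$. For $x=(x_{j-1},\dots,x_{n-1})$ it yields
$$(T-\lambda_jI)\Phi_{j-1}x=\tau\Phi_jx'+\tau^{-1}\Phi_jx''+\tau^{j+1-2n}q(T)x_{n-1},$$
where $x'_i:=x_{i-1}$ and $x''_i:=(\lambda_{i+1}-\lambda_j)x_i$ for $j\le i\le n-1$. Here $\|x'\|\le\|x\|$ and $\|x''\|\le2\tau^2\|x\|$. By (2) and the bound on $q(T)$,
$$\|Q_j(T-\lambda_jI)P_{j-1}\|\le3\tau+\tau^{j+1}.$$
Since $|\lambda_j|\le\tau^2$,
$$\|Q_jTP_{j-1}\|\le3\tau+2\tau^2.\tag{4}$$

**Exact nesting.** Put $E_j:=P_0P_1\cdots P_j$. Let $H_j$ be the closure of its range, with projection $\Pi_j$. Since $E_j=E_{j-1}P_j$,
$$H=H_0\supseteq H_1\supseteq\dots\supseteq H_n=\{0\}.$$
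Telescoping and using (3),
$$\|P_j-E_j\|=\Big\|\sum_{i=0}^{j-1}P_0\cdots P_{i-1}Q_iP_j\Big\|\le\rho:=\frac{\tau}{1-\tau}.$$
As $(I-\Pi_j)E_j=0$, it follows that
$$\|(I-\Pi_j)P_j\|\le\rho.\tag{5}$$

Every vector in the range of $E_j$ has the form $y=E_jx$ with $x=P_jx$. For such a vector, $\|y-x\|\le\rho\|x\|$. Thus $\|Q_jy\|\le\rho\|x\|\le\rho\|y\|/(1-\rho)$, and
$$\|Q_j\Pi_j\|\le\frac{\tau}{1-2\tau}.\tag{6}$$

Finally, write $T=P_jT+Q_jTP_{j-1}+Q_jTQ_{j-1}$. By (4)–(6), $\|T\|\le1$ and $\tau\le1/18$,
$$\|(I-\Pi_j)T\Pi_{j-1}\|\le\frac{\tau}{1-\tau}+3\tau+2\tau^2+\frac{\tau}{1-2\tau}\le6\tau.$$
Fact 1 now supplies $Z_0$. ∎

### A.3 Proof of Theorem 2

We begin with a standard reduction to parts of the spectrum.

**Lemma 3.** *Let $\Omega_1,\dots,\Omega_k$ be disjoint compact sets covering $\sigma(W)$, and let $p=p_1\cdots p_k$. There are operators $W_a$ with $\sigma(W_a)\subseteq\Omega_a$ and $\|p(W_a)\|\le\|p(W)\|$ such that*
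$$d_p(W)\le\max_a d_{p_a}(W_a).$$
*Indices for which $\Omega_a$ misses $\sigma(W)$ are omitted.*

*Proof.* Let $L_a$ be the Riesz spectral subspace of $W$ for $\Omega_1\cup\dots\cup\Omega_a$, with $L_0=\{0\}$. These subspaces are invariant, so $W$ is block triangular with respect to the orthogonal summands $L_a\ominus L_{a-1}$.

Let $W_a$ be its diagonal blocks. Each is similar to the restriction of $W$ to the Riesz subspace for $\Omega_a$, and $p(W_a)$ is a diagonal block of $p(W)$. This proves the assertions on spectra and norms.

Replace each $W_a$ by an operator $Z_a$ with $p_a(Z_a)=0$, keeping the other blocks. The resulting operator $Z$ satisfies $p_a(Z)L_a\subseteq L_{a-1}$, so $p(Z)=0$. Moreover, $\|W-Z\|=\max_a\|W_a-Z_a\|$. ∎

*Proof of Theorem 2.* Set
$$\tau:=\frac1{18N},\qquad g:=\frac{\tau^2}{2N}=\frac1{648N^3},\qquad\epsilon:=\frac{g^2}{3}.$$
We may assume $p(W)\ne0$, and rescale so that $\|p(W)\|=\epsilon^N$. Since $1/\epsilon=3\cdot648^2N^6\le(11N)^6$, it suffices to prove $d_p(W)\le1$.

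**Clustering.** Let $\Omega_1,\dots,\Omega_k$ be the components of the union of the closed discs of radius $g$ centered at the roots. Let $p_a$ be the monic factor of $p$ that collects the roots in $\Omega_a$. Every $z\in\sigma(W)$ has $|p(z)|\le\epsilon^N$, and so lies within $\epsilon<g$ of a root. Thus Lemma 3 applies.

Fix a block $W_a$. Write $q:=p_a$, $n:=\deg q$ and $p=qh$. Translate so that one root of $q$ is zero. The set $\Omega_a$ has diameter at most $2Ng=\tau^2$, so it lies in $\{|z|\le\tau^2\}$. In particular $r(W_a)<1$, and the roots of $q$ have modulus at most $\tau^2$.

Let $T$ be the balanced form of $W_a$. Its spectrum lies in the interior of $\Omega_a$, and Claim 2 gives $\|T\|\le1$ and $\|p(T)\|\le\epsilon^N$. By Lemma 2, it remains to show $\|q(T)\|\le\tau^{2n}$.

**A resolvent bound.** The boundary $\partial\Omega_a$ consists of finitely many circular arcs, of total length at most $2\pi Ng$. Each $z$ on it satisfies $|z|\le1$ and $|z-\lambda_j|\ge g$ for all roots $\lambda_j$ of $p$. Put
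$$A_j:=\frac{T-\lambda_jI}{z-\lambda_j}=I-\frac{zI-T}{z-\lambda_j}.$$
Then $\|A_j\|\le1+2/g\le3/g$. Telescoping gives
$$I-\frac{p(T)}{p(z)}=(zI-T)\sum_{j=1}^N\frac{A_1\cdots A_{j-1}}{z-\lambda_j}.$$
Since $\|p(T)/p(z)\|\le(\epsilon/g)^N\le1/2$,
$$\|(zI-T)^{-1}\|\le\frac2g\sum_{j=1}^N(3/g)^{j-1}\le(3/g)^N.$$

**Removing the other roots.** The polynomial $h$ has no zero in $\Omega_a$, and $|h|\ge g^{N-n}$ on its boundary. The holomorphic functional calculus gives
$$\|h(T)^{-1}\|=\Big\|\frac1{2\pi i}\oint_{\partial\Omega_a}\frac{(zI-T)^{-1}}{h(z)}\,dz\Big\|\le Ng\cdot g^{n-N}(3/g)^N\le g^n\epsilon^{-N}.$$
Therefore $\|q(T)\|=\|p(T)h(T)^{-1}\|\le g^n\le\tau^{2n}$, as required. ∎

### A.4 Proof of Theorem 3

Scalars approaching a root of multiplicity $m$ show that the exponent cannot be increased. If $p$ has only one distinct root, the bound is Theorem 1 after a translation.

Otherwise, let $N:=\deg p$, and let $\gamma$ be the least distance between distinct roots. Put $\delta:=\|p(W)\|$, which we may assume is positive. For any fixed $\delta_0>0$, Theorem 2 covers the range $\delta\ge\delta_0$, because there $\delta^{1/N}\le\delta_0^{1/N-1/m}\delta^{1/m}$. We may therefore take $\delta$ smaller than a threshold depending only on $p$.

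Assume $\delta<\min\{1,(\gamma/4)^N\}$. The closed discs of radius $\gamma/4$ around the distinct roots are disjoint and cover $\sigma(W)$. Apply Lemma 3 to them. Fix a block $W_a$, translate its root to zero, and write $p(z)=z^nh(z)$ with $h(0)\ne0$ and $n\le m$. Put
$$K:=(2/\gamma)^{N-n},\qquad\tau:=\frac1{18n},\qquad s:=\tau^{-2}(K\delta)^{1/n}.$$
By lowering the threshold, we may assume $s\le\gamma/2$.

On $\sigma(W_a)$ we have $|h|\ge1/K$ and $|p|\le\delta$, so $r(W_a)\le\tau^2s<s$. Let $T$ be the balanced form of $W_a/s$. Since $\|sT\|\le\gamma/2$, each linear factor of $h(sT)$ has an inverse of norm at most $2/\gamma$. By Claim 2,
$$\|T^n\|=s^{-n}\|p(sT)h(sT)^{-1}\|\le s^{-n}K\delta=\tau^{2n}.$$
Lemma 2 gives
$$d_n(W_a)\le s\le(18n)^2K^{1/n}\delta^{1/m}.$$
Taking the maximum over the blocks completes the proof. ∎
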